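# HIDDEN CONVEXITY IN NONSMOOTH OPTIMIZATION: A TOPOLOGICAL CHARACTERIZATION FOR INF-COMPACT PROGRAMS WITH A UNIQUE MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract:** The KKT conditions are sufficient for optimality in many nonconvex problems. We ask whether such problems are convex ones written in other coordinates. For a continuous objective with compact sublevel sets and a unique minimizer, we give necessary and sufficient conditions for a homeomorphism to turn the problem into a convex one with a full-dimensional feasible set, without changing any objective value. The conditions hold for every locally Lipschitz problem with compact sublevel sets which, in terms of Clarke generalized gradients, satisfies the Cottle constraint qualification everywhere and has exactly one KKT point. No second-order condition is needed. When the feasible set is compact, we also determine when the convex objective can be chosen finite on the whole space. Among the problems just described, this is possible for $C^{1,1}$ objectives on compact convex sets, and it can fail for an objective of class $C^{1,\alpha}$ for every $\alpha<1$.

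**Key words:** *nonsmooth optimization, hidden convexity, KKT conditions, star-shaped set, convexificator*

**Mathematics Subject Classification:** *90C26, 90C46, 49J52, 57N37*

## 1 Introduction

Lasserre [18] showed that, under Slater and nondegeneracy conditions, the KKT conditions characterize the minimizers of a smooth convex function on a convex set, even when the smooth constraint functions are not convex. Dutta and Lalitha [4] and Martínez-Legaz [20] carried this over to nonsmooth data. Kabgani and Soleimani-damaneh [15] then gave up the convexity of the feasible set. They worked with convexificators [13] and with the locally star-shaped sets and semilocally convex functions of Ewing [6]. A parallel line of work begins with Hanson [10], Craven [3] and Martin [19]. One of its sources is Craven's observation that the sufficiency of the KKT conditions survives a smooth change of variables.

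These papers enlarge the class of problems for which the KKT conditions are sufficient. Here we ask the converse question. If no feasible point is a nonoptimal KKT point, must the problem be convex in suitable coordinates? We consider continuous objectives with compact sublevel sets on the feasible set, and we prove the following.

- If the minimizer is unique, the problem is homeomorphic to a full-dimensional convex one if and only if three topological conditions hold (Theorem 4.2). The feasible set must be a manifold with boundary. The objective must have no nonoptimal topological critical point in the interior. Finally, it must decrease along a collar of the nonoptimal part of the boundary.
- These conditions hold if the data have compact upper semicontinuous convexificators, the Cottle constraint qualification holds everywhere, and there is exactly one KKT point (Theorem 5.1). Nothing else is assumed about the shape of the feasible set, and the minimizer may be arbitrarily degenerate.
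- For a compact problem of this kind, the convex objective can be chosen finite on $\mathbb R^n$ exactly when the boundary values of the objective are, in some parametrization, locally a difference of convex functions (Theorem 6.1).
- For arbitrary solution sets in a compact feasible manifold, we characterize when the nonoptimal part of the problem is that of a convex problem (Theorem 4.4). The solution set itself cannot be included in general.

The closest earlier results known to us concern smooth unconstrained problems. Grüne, Sontag and Wirth [9] showed, outside two exceptional dimensions, that a smooth coercive function with a single critical point becomes a function of the norm after a homeomorphism; see also Kvalheim and Sontag [17]. Our use of the Poincaré theorem follows theirs. Boumal, Criscitiello and Rebjock [1] determined when a smooth Polyak–Łojasiewicz function becomes a convex quadratic after a diffeomorphism. Convexifying transformations for particular models are surveyed in [12], and their algorithmic use is studied in [7]. The deformation of sublevel sets between KKT levels is classical [14].

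Constraints change the nature of the question. The restriction of the objective to the boundary is a topological invariant, and it can oscillate like an arbitrary continuous function. So there is no single normal form, and the convex model has to reproduce this restriction exactly.

Section 2 fixes the notation and quotes the tools. Section 3 constructs the convex models and introduces the topological conditions. The characterization is proved in Section 4 and applied to KKT conditions in Section 5. Section 6 treats finite convex objectives, and Section 7 contains concluding remarks.

## 2 Preliminaries

Let $n\ge2$ and consider

$$\min f(x)\quad s.t.\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{2.1}$$

Its feasible set $K\subseteq\mathbb R^n$ is assumed nonempty, and $I(x):=\{i:g_i(x)=0\}$. The closed unit ball and the unit sphere of $\mathbb R^n$ are denoted by $B$ and $\mathbb S$. For any $K\subseteq\mathbb R^n$ we put $bd\,K:=K\setminus int\,K$.

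Let $h^-(x;d)$ and $h^+(x;d)$ be the lower and upper limits of $(h(x+td)-h(x))/t$ as $t\downarrow0$.

**Definition 2.1.** [13, 15] A closed set $\partial^*h(x)$ is an *upper convexificator* (UC) of $h$ at $x$ if $h^-(x;d)\le\sup_{\zeta\in\partial^*h(x)}\langle\zeta,d\rangle$ for all $d$. It is an *upper regular convexificator* (URC) if this supremum equals $h^+(x;d)$ for all $d$.

**Definition 2.2.** (cf. [15]) Let UCs of the data be given at $x\in K$, and put $\Gamma(x):=\bigcup_{i\in I(x)}\partial^*g_i(x)$. The *Cottle constraint qualification* (CCQ) holds at $x$ if some $d$ satisfies $\langle\zeta,d\rangle<0$ for all $\zeta\in\Gamma(x)$. The point $x$ is a *KKT point* if, for some $\lambda_i\ge0$,

$$0\in conv\,\partial^*f(x)+\sum_{i\in I(x)}\lambda_i\,conv\,\partial^*g_i(x).$$

Sections 3 and 4 do not depend on how $K$ is represented.

**Definition 2.3.** A *program* is a pair $(K,f)$, where $\emptyset\ne K\subseteq\mathbb R^n$, $f:K\to\mathbb R$ is continuous, and every set $\{x\in K:f(x)\le t\}$ is compact. It is *compact* if $K$ is compact. It is *convex* if $K$ is convex, $int\,K\neq\emptyset$, and $f$ is convex. Two programs $(K',f')$ and $(K,f)$ are *equivalent* if there is a homeomorphism $\Phi:K'\to K$ with $f\circ\Phi=f'$.

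We always subtract a constant so that $\min f=0$, and we write $S:=f^{-1}(0)$ for the solution set. The feasible set of a program is locally compact, hence locally closed in $\mathbb R^n$.

**Remark 2.1.** If $S=\{\bar x\}$, the sets $\{f<t\}$, $t>0$, form a neighborhood basis of $\bar x$ in $K$. So, for two programs with unique minimizers, every value-preserving homeomorphism between their nonoptimal parts extends to an equivalence.

All manifolds and charts are topological. We freely use invariance of domain: a continuous injection between boundaryless manifolds of equal dimension is an open embedding. In particular, homeomorphisms between subsets of $\mathbb R^n$ preserve interior points. Also, if $K\subseteq\mathbb R^n$ is an $n$-manifold with boundary, that boundary is $bd\,K$.

**Theorem 2.1.** *In the following statements, manifolds have no boundary.*

(i) [27, §6], [16, Essay II, §1] *Let $X$ be an $n$-manifold and $\pi:X\to(0,\infty)$ a proper continuous map. Suppose that every point of $X$ has a chart whose last coordinate is $\pi$. Then there are a compact $(n-1)$-manifold $N$ and a homeomorphism $N\times(0,\infty)\to X$ under which $\pi$ becomes the second coordinate.*

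(ii) [5, Corollary 1.2] *Let $N$ be a compact manifold, and let $e_t:U\to N$, $t_0\le t\le t_1$, be a jointly continuous family of open embeddings. For every compact $A\subseteq U$ there is a jointly continuous family of homeomorphisms $G_t$ of $N$ with $G_t\circ e_{t_0}=e_t$ on $A$.*

(iii) (Topological Poincaré theorem; Newman [23], Freedman [8], Perelman, see [21]) *A compact $k$-manifold which is homotopy equivalent to the $k$-sphere is homeomorphic to it.*

A function on an open set is *locally DC* if near each point it is a difference of two convex functions. This includes all $C^{1,1}$ functions.

**Theorem 2.2.** [11] *A composition of maps with locally DC components has locally DC components. A locally DC function on $\mathbb R^n$ is a difference of two finite convex functions on $\mathbb R^n$.*

## 3 Convex Models and Star-shaped Programs

For a space $N$ and a continuous function $h:N\to[0,\infty]$, set

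$$H(h):=\{(q,t)\in N\times(0,\infty):t\le h(q)\}.$$

We say that a program $(K,f)$ *has profile $h$* if there is a homeomorphism $K\setminus S\to H(h)$ whose second component is $f$.

The first result shows that every profile on the sphere occurs for a convex program. It uses the convex envelope of boundary data, which is familiar from the homogeneous Monge–Ampère equation [24].

**Theorem 3.1.** *Every continuous $h:\mathbb S\to[0,\infty]$ is the profile of a convex program $(D,\varphi)$ with $int\,B\subseteq D\subseteq B$. If $h$ is finite, then $D=B$. If $h$ has at most one zero, then $\varphi$ has a unique minimizer.*

*Proof.* Put $\tilde h:=h/(1+h)$, with value $1$ where $h=\infty$. Let $a\in\mathbb S$ be a zero of $h$ if there is one, and let $a:=0$ otherwise. Let $G$ be the union of the graph of $\tilde h$ and the point $(a,0)$. Define

$$\psi(y):=\min\{t:(y,t)\in conv\,G\},\qquad y\in B.$$

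Since $conv\,G$ is compact and convex, $\psi$ is convex and lower semicontinuous, with values in $[0,1]$. Its zero set is $conv(\{a\}\cup h^{-1}(0))$. The points of $\mathbb S$ are extreme in $B$, so $\psi=\tilde h$ on $\mathbb S$.

The function $\psi$ is continuous on $int\,B$. Each $y\in B$ is the midpoint of a chord of half-length $\sqrt{1-\|y\|^2}$, and $\psi(y)$ is at most the average of $\tilde h$ at the ends of that chord. Hence $\psi$ is upper semicontinuous at the points of $\mathbb S$. Thus it is continuous on $B$.

For $y\in B\setminus\{a\}$, let $u(y)$ be the point at which the ray from $a$ through $y$ leaves $B$. The map $u(\cdot)$ is continuous. On a segment $[a,u]$ with $u\in\mathbb S$, the function $\psi$ is convex and nonnegative, and it runs from $0$ to $\tilde h(u)$. It therefore takes each value of $(0,\tilde h(u)]$ exactly once, and no larger value. In particular, $\psi<1$ on $int\,B$.

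Set $D:=\{\psi<1\}$ and $\varphi:=\psi/(1-\psi)$. Since $s\mapsto s/(1-s)$ is increasing and convex on $[0,1)$, this is a convex program. The map $y\mapsto(u(y),\varphi(y))$ is a continuous bijection from $\{\varphi>0\}$ onto $H(h)$. Its inverse is continuous because the sets $\{t_1\le\varphi\le t_2\}$, $t_1>0$, are compact. The last two assertions follow from the values of $\psi$ on $\mathbb S$ and from the description of its zero set. □

We now state the conditions which will characterize hidden convexity.

**Definition 3.1.** A program $(K,f)$ is *topologically regular* if the following hold.

- **(T1)** $K$ is an $n$-manifold with (possibly empty) boundary.
- **(T2)** Every point of $int\,K\setminus S$ has a chart whose last coordinate is $f$.
- **(T3)** With $P:=bd\,K\setminus S$, there is a homeomorphism $c$ from $P\times[0,1)$ onto a relatively open subset of $K$ such that $c(p,0)=p$ and $s\mapsto f(c(p,s))$ is strictly decreasing for each $p\in P$.

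All three conditions are invariant under equivalence. Condition (T1) plays the role of a constraint qualification. Condition (T2) says that nonoptimal interior points are topologically ordinary in the sense of Morse [22]. Condition (T3) replaces the absence of nonoptimal KKT points on the boundary.

**Definition 3.2.** A *descent field* for $(K,f)$ is a complete smooth vector field on an open set $\Omega\subseteq\mathbb R^n$, with $\Omega\cap K=K\setminus S$, whose flow $\sigma$ satisfies

$$\sigma_s(x)\in int\,K,\qquad f(\sigma_s(x))<f(x)\qquad(x\in K\setminus S,\ s>0). \tag{3.1}$$

**Lemma 3.2.** *A program which satisfies (T1) and has a descent field is topologically regular.*

*Proof.* By (3.1), the field has no zero on $K\setminus S$. Near a point of $int\,K\setminus S$, take coordinates $(z,s)$ in which the field is $\partial/\partial s$. Then $f$ is strictly decreasing in $s$. So $(z,s)\mapsto(z,f)$ is a continuous injection, and hence a chart. This is (T2).

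By (3.1), an orbit meets $P$ at most once, and $\sigma_s(p)\notin K$ for $p\in P$ and $s<0$. Thus $(p,s)\mapsto\sigma_s(p)$ is a continuous injection of the $n$-manifold $P\times(-\infty,1)$ into $\mathbb R^n$. It is an open embedding, and the preimage of $K$ is $P\times[0,1)$. Its restriction to that set gives (T3). □

Descent fields can be built from local information. For $x\in K$, let $E(x)$ be the set of vectors $d$ for which there is $\varepsilon>0$ such that

$$y+td'\in K,\qquad f(y+td')<f(y) \tag{3.2}$$

whenever $y\in K$, $\|y-x\|<\varepsilon$, $\|d'-d\|<\varepsilon$ and $0<t<\varepsilon$. This is a descent version of Rockafellar's hypertangent cone [25]. Since $d'$ ranges over an open set, the points $y+td'$ in (3.2) lie in $int\,K$.

**Lemma 3.3.** *If $E(x)\ne\emptyset$ for all $x\in K\setminus S$, then $(K,f)$ has a descent field.*

*Proof.* The set $E(x)$ is closed under multiplication by positive scalars. It is closed under addition, as one sees by applying (3.2) twice to

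$$y+t(d_1+d_2+w)=\big(y+t(d_1+w)\big)+td_2.$$

It is empty for $x\in S$.

For $x\in K\setminus S$, choose $d_x\in E(x)$. Choose an open ball $U_x\ni x$ so small that $K\cap U_x$ is closed in $U_x$ and $d_x\in E(y)$ for all $y\in K\cap U_x$. Let $\Omega:=\bigcup U_x$. Then $\Omega\cap K=K\setminus S$, and this set is closed in $\Omega$. A smooth partition of unity combines the $d_x$ into a field $v$ on $\Omega$ with $v(y)\in E(y)$ for all $y\in K\setminus S$. After multiplication by a positive smooth function, $v$ is complete.

Let $x(s)$ be an orbit with $x(s_0)\in K$. If $s_1<s_2$ are close to $s_0$, then $x(s_2)=x(s_1)+(s_2-s_1)d'$ with $d'$ close to $v(x(s_0))$. By (3.2),

$$x(s_1)\in K\ \Longrightarrow\ x(s_2)\in int\,K\ \text{ and }\ f(x(s_2))<f(x(s_1)).$$

Since $K\cap\Omega$ is closed in $\Omega$, an orbit which starts in $K$ therefore stays in $K$. The same implication then gives (3.1). □

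**Corollary 3.4.** *Every convex program is topologically regular.*

*Proof.* Being locally closed, $K$ is relatively open in $cl\,K$, which is an $n$-manifold with boundary. This gives (T1).

For $x\in K\setminus S$, choose $w\in int\,K$ with $f(w)<f(x)$. If $y\in K$ is near $x$ and $d'$ is near $w-x$, then $y+d'\in K$ and $f(y+d')<f(y)$. Convexity gives (3.2) for $0<t\le1$. So $w-x\in E(x)$, and Lemmas 3.2 and 3.3 apply. □

**Definition 3.3.** A program with $S=\{\bar x\}$ is *strictly star-shaped* if

$$\bar x+\lambda(x-\bar x)\in int\,K,\qquad f(\bar x+\lambda(x-\bar x))\le\lambda f(x)$$

for all $x\in K\setminus\{\bar x\}$ and $0<\lambda<1$.

These are the conditions of [6, 15] at $\bar x$, imposed on whole segments, with the open segments required to lie in the interior. Such a program has the descent field $v(x)=\bar x-x$ on $\mathbb R^n\setminus\{\bar x\}$.

## 4 Characterization of Hidden Convexity

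The main step is to show that a topologically regular program has a profile. We work on the boundary of the epigraph of $f$. Its horizontal sections are manifolds, although the level sets of $f$ in $K$ need not be.

**Theorem 4.1.** *Let $(K,f)$ be topologically regular. Then it has a profile $h:N\to[0,\infty]$, where $N$ is a compact $(n-1)$-manifold without boundary. Moreover:*

(i) *There is a homeomorphism $\iota:bd\,K\to\{h<\infty\}$ with $h\circ\iota=f$, and each $p\in bd\,K\setminus S$ corresponds to $(\iota(p),f(p))\in H(h)$. If $K$ is compact, then $\iota(bd\,K)=N$.*

(ii) *If the minimizer is unique, then $N$ is homeomorphic to $\mathbb S$.*

*Proof.* **Step 1: a proper submersion.** Set

$$\hat K:=\{(x,f(x)):x\in K\}\ \cup\ \{(p,t):p\in bd\,K,\ t\ge f(p)\},\qquad\pi(x,t):=t.$$

Because the sublevel sets of $f$ are compact, both pieces of $\hat K$ are closed in $\mathbb R^{n+1}$ and $\pi:\hat K\to[0,\infty)$ is proper. The space $\hat K$ is a copy of $K$ with the external collar $bd\,K\times[0,\infty)$ attached. By (T1), it is an $n$-manifold without boundary.

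Put $X:=\{\pi>0\}$. For $p\in bd\,K$, define the ray

$$R_p:=\{(p,t):t\ge f(p),\ t>0\}.$$

With $P$ and $c$ as in (T3), let

$$O:=\{(p,t):p\in bd\,K,\ t>f(p)\}\ \cup\ \{(p,t):p\in P,\ t>f(c(p,\tfrac12))\}.$$

This is an open subset of $bd\,K\times(0,\infty)$ which contains every $R_p$. Define $e:O\to X$ by

$$e(p,t):=\begin{cases}(p,t),&t\ge f(p),\\ (c(p,s),t),\ \text{ where } f(c(p,s))=t,&t\le f(p).\end{cases}$$

By strict monotonicity, $s$ is unique and depends continuously on $(p,t)$. So $e$ is a continuous injection which preserves $t$, and hence it is an open embedding.

It follows that every point of $e(O)$ has a chart with last coordinate $\pi$. The other points of $X$ lie over $int\,K\setminus S$ and have such a chart by (T2). By Theorem 2.1(i), we may identify $X$ with $N\times(0,\infty)$, so that $\pi$ is the second coordinate. Write $e(p,t)=(e_t(p),t)$ under this identification.

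**Step 2: straightening the rays.** The sets $A_b:=\{p\in bd\,K:f(p)\le b\}$ are compact. Fix $b>0$. Since $A_b\times\{b\}\subseteq O$, there are a relatively open $U\subseteq bd\,K$ and an interval $J=[b-\delta,b+\delta]\subset(0,\infty)$, $\delta>0$, with

$$A_{b+\delta}\subseteq U,\qquad U\times J\subseteq O.$$

The maps $e_t:U\to N$, $t\in J$, are open embeddings. Theorem 2.1(ii) gives homeomorphisms $G_t$ of $N$ with $G_t\circ e_{b-\delta}=e_t$ on $A_{b+\delta}$.

If $R_p$ meets $\pi^{-1}(J)$, then $p\in A_{b+\delta}$. Hence $(q,t)\mapsto(G_t(q),t)$ is a trivialization over $J$ in which the $N$-coordinate is constant along each ray.

Divide $(0,\infty)$ into a locally finite chain of compact intervals, each contained in some such $J$. Compose the corresponding trivializations successively with fixed homeomorphisms of $N$, so that they agree at common endpoints. The result is a level-preserving homeomorphism $\Theta:N\times(0,\infty)\to X$ in which each $R_p$ has a constant $N$-coordinate. Call this coordinate $\iota(p)$.

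**Step 3: the profile.** For every $t>f(p)$ we have $\Theta(\iota(p),t)=(p,t)$. Thus $\iota$ is continuous and injective, and so it is an open embedding.

Put $h:=f\circ\iota^{-1}$ on its image and $h:=\infty$ elsewhere. The image is open and the sets $\{h\le b\}=\iota(A_b)$ are compact, so $h$ is continuous.

The map $\Theta$ takes $\{(q,t):t>h(q)\}$ onto $\{(p,t):p\in bd\,K,\ t>f(p)\}$. Passing to complements, it takes $H(h)$ onto the graph of $f$ over $K\setminus S$. So $h$ is a profile. If $K$ is compact, then $f$ is bounded, and hence $h$ is finite. This proves (i).

**Step 4: the sphere.** Let $S=\{\bar x\}$. Then $X=\hat K\setminus\{(\bar x,0)\}$. By properness, the sets $\{\pi<t\}$ form a neighborhood basis of $(\bar x,0)$. Hence we can choose

$$V_1\subseteq X_1\subseteq V_2\subseteq X_2,$$

where $X_i=\{0<\pi<t_i\}$ and $V_1,V_2$ are concentric punctured balls in a chart of $\hat K$ centered at $(\bar x,0)$.

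The inclusions $V_1\to V_2$ and $X_1\to X_2$ are homotopy equivalences. So $X_1\to V_2$ has both a right and a left homotopy inverse. Consequently $N\simeq X_1\simeq V_2\simeq\mathbb S$, and Theorem 2.1(iii) gives (ii). □

**Theorem 4.2.** *For a program $(K,f)$ with a unique minimizer, the following are equivalent.*

(i) *$(K,f)$ is equivalent to a convex program.*

(ii) *$(K,f)$ is topologically regular.*

(iii) *$(K,f)$ is equivalent to a convex program $(D,\varphi)$ with $int\,B\subseteq D\subseteq B$, where $D=B$ if $K$ is compact.*

(iv) *$K$ satisfies (T1), and $(K,f)$ is equivalent to a strictly star-shaped program.*

*Proof.* (i)⇒(ii) is Corollary 3.4, and (iii)⇒(i) is trivial.

(ii)⇒(iii). By Theorem 4.1, $(K,f)$ has a profile $h$ on $\mathbb S$. It has at most one zero, and it is finite if $K$ is compact. Theorem 3.1 gives a convex program with the same profile and a unique minimizer. The two programs are equivalent by Remark 2.1.

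(iii)⇒(iv). Corollary 3.4 gives (T1). The open segment between two distinct points of $B$ lies in $int\,B$, so $(D,\varphi)$ is strictly star-shaped.

(iv)⇒(ii). Apply Lemma 3.2 to the strictly star-shaped program and its radial descent field. □

**Remark 4.1.** By Lemmas 3.2 and 3.3, a program with a unique minimizer is equivalent to a convex one whenever (T1) holds and $E(x)\ne\emptyset$ at every other point. This test is local and involves only $K$ and $f|_K$. So it also applies to non-Lipschitz objectives and to discontinuous constraint functions.

For compact programs, the boundary values form a complete invariant.

**Corollary 4.3.** *Let $(K,f)$ and $(K',f')$ be compact, topologically regular programs with unique minimizers and optimal value $0$. Every homeomorphism $\theta:bd\,K'\to bd\,K$ with $f\circ\theta=f'$ extends to an equivalence.*

*Proof.* By Theorem 4.1(i), the programs have the profiles $f|_{bd\,K}$ and $f'|_{bd\,K'}$. Use the map $(p,t)\mapsto(\theta(p),t)$ and Remark 2.1. □

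The next result allows an arbitrary solution set.

**Theorem 4.4.** *Let $(K,f)$ be a compact program satisfying (T1). The following are equivalent.*

(i) *There are a continuous convex $\varphi:B\to\mathbb R$ with $\min\varphi=0$ and a homeomorphism $\Phi:\{\varphi>0\}\to K\setminus S$ with $f\circ\Phi=\varphi$.*

(ii) *Conditions (T2) and (T3) hold, and $bd\,K\setminus S$ admits a continuous injection into $\mathbb S$.*

*Proof.* Conditions (T2) and (T3) involve only nonoptimal points. So (i) implies them by Corollary 3.4. Also, $\Phi^{-1}$ injects $bd\,K\setminus S$ into $\mathbb S$.

Conversely, the injection in (ii) identifies $P=bd\,K\setminus S$ with an open subset of $\mathbb S$. Extend $f|_P$ by zero to a function $h$ on $\mathbb S$. It is continuous, because $\{p\in P:f(p)\ge t\}$ is compact for every $t>0$. The spaces $H(h)$ and $H(f|_{bd\,K})$ coincide under the identification. Hence $h$ is a profile of $(K,f)$ by Theorem 4.1, and Theorem 3.1 gives (i). □

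## 5 KKT Conditions

We return to Problem (2.1), under the following hypothesis.

**(H)** The functions $f,g_1,\dots,g_m$ are continuous on $\mathbb R^n$. Each has a nonempty compact UC at every point, and the maps $\partial^*f,\partial^*g_i$ are upper semicontinuous.

Hypothesis (H) holds for $C^1$ data with their gradients. It also holds for locally Lipschitz data with their Clarke generalized gradients [2].

**Theorem 5.1.** *Assume (H). Suppose that $f$ has bounded sublevel sets on $K$ and that CCQ holds at every point of $K$.*

(i) *If every KKT point is optimal, then $(K,f)$ is topologically regular.*

(ii) *If there is exactly one KKT point, then there are a convex set $D$ with $int\,B\subseteq D\subseteq B$ and a homeomorphism $\Phi:D\to K$ such that $f\circ\Phi$ is convex.*

(iii) *If, in (ii), $K$ is compact, then $D=B$. Moreover, $B=\{y:\tilde g_i(y)\le0,\ i=1,\dots,m\}$ for finite convex functions $\tilde g_i$ with $\tilde g_i(0)<0$, whose active index set at each $y\in B$ is $I(\Phi(y))$.*

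*Proof.* Let $w$ be one of the data functions, and suppose that $\langle\zeta,d\rangle<0$ for all $\zeta\in\partial^*w(x)$. By compactness and upper semicontinuity, there is $\delta>0$ with $w^-(y;d')\le-\delta$ for all $(y,d')$ near $(x,d)$. Dini's monotonicity theorem for continuous functions then gives

$$w(y+td')\le w(y)-\delta t \tag{5.1}$$

for all $(y,d')$ near $(x,d)$ and all small $t>0$.

If $x\in K$ and $I(x)=\emptyset$, then $x\in int\,K$. Otherwise take $d$ from CCQ and put $g:=\max_{i\in I(x)}g_i$. Near $x$ we have $K=\{g\le0\}$, and $g$ is strictly decreasing in the direction $d$ by (5.1). Let $\Pi$ be the orthogonal projection onto $d^\perp$. Then $y\mapsto(\Pi y,g(y))$ is a chart near $x$ in which $K$ is a half-space. This proves (T1), and it shows that

$$bd\,K=\{x\in K:I(x)\ne\emptyset\}.$$

Suppose that $x\in K$ is not a KKT point. By CCQ, $0\notin conv\,\Gamma(x)$, and therefore

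$$0\notin conv\big(\partial^*f(x)\cup\Gamma(x)\big).$$

This set is compact, so some $d$ has negative inner product with all its elements. Apply (5.1) to $f$ and the active constraints, and use the continuity of the inactive ones. This gives $d\in E(x)$. Now (i) follows from Lemmas 3.2 and 3.3.

Since $E(x)=\emptyset$ on $S$, every minimizer is a KKT point. In case (ii), $S$ therefore consists of the unique KKT point. Part (i) and Theorem 4.2 give (ii).

For (iii), the compact sets $F_i:=\Phi^{-1}(\{x\in K:g_i(x)=0\})$ have union $\mathbb S$. Put

$$\tilde g_i(y):=\max_{u\in F_i\cup\{0\}}\langle u,y\rangle-1.$$

Then $\max_i\tilde g_i(y)=\|y\|-1$. For $y\in B$, we have $\tilde g_i(y)=0$ exactly when $y\in F_i$. □

For convex feasible sets, CCQ follows from Lasserre's nondegeneracy condition.

**Corollary 5.2.** *Assume (H), and let $K$ be compact and convex with nonempty interior. Suppose that, for $x\in K$ and $i\in I(x)$, the set $\partial^*g_i(x)$ is a URC which does not contain $0$. If every KKT point is optimal, then statement (i) of Theorem 4.4 holds. If in addition the minimizer is unique, then $(K,f)$ is equivalent to a convex program.*

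*Proof.* CCQ holds everywhere by [15, Corollary 4.3], and $bd\,K$ is homeomorphic to $\mathbb S$. Apply Theorems 5.1(i), 4.4 and 4.2. □

Three examples mark the limits of these results.

**Example 5.1.** (The solution set cannot be included in general.) Let $f(x)=x_1^2x_2^2$ and $g_1(x)=\|x\|^2-1$ on $\mathbb R^2$. Since $\langle\nabla f(x),x\rangle=4f(x)$, every KKT point is optimal. The solution set is a cross, which is not homeomorphic to a convex set.

**Example 5.2.** (The homeomorphism cannot always be a diffeomorphism.) On the same disc, let $f(x)=x_1^4+15x_1^2x_2^2+x_2^4$. The origin is the only KKT point. Suppose that $f\circ\Phi$ is convex near $0$, where $\Phi$ is a local $C^1$ diffeomorphism with $\Phi(0)=0$. Then

$$f(\Phi'(0)y)=\lim_{\lambda\downarrow0}\lambda^{-4}f(\Phi(\lambda y))$$

is convex in $y$, and so $f$ is convex. But $f(\frac12,\frac12)>1=f(1,0)=f(0,1)$.

**Example 5.3.** (Upper semicontinuity cannot be dropped from (H).) Write the points of $\mathbb R^n$ as $(z,y)$ with $y\in\mathbb R$. Consider the diffeomorphism which rotates the $(z_1,y)$-plane through an angle depending smoothly on $\|(z,y)\|$. Take this angle to be $\pi$ on $\frac12B$ and $0$ outside $B$. Its last coordinate $W$ has no critical point. It equals $-y$ on $\frac12B$ and $y$ outside $B$.

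For $j\ge2$, let $y_j=2^{-j}$ and $\varepsilon_j=4^{-j}$. On the disjoint strips $|y-y_j|\le\varepsilon_j$, put

$$f(z,y):=y_j+\varepsilon_jW\big(z,(y-y_j)/\varepsilon_j\big).$$

Elsewhere put $f(z,y):=y$. Off the hyperplane $y=0$, the function $f$ is smooth with bounded nonzero gradient. Also $|f(z,y)-y|\le8y^2$. Hence $f$ is Lipschitz and everywhere Fréchet differentiable, with $\nabla f\ne0$, and $\{\nabla f\}$ is a URC at every point. With $g_1(x)=\|x\|^2-9$, CCQ holds everywhere and the only KKT point is $(0,-3)$.

The points $p_j=(0,y_j+\varepsilon_j/4)$ and $q_j=(0,y_j-\varepsilon_j)$ lie in $\{f\le y_j\}$, and $\|p_j-q_j\|\to0$. On the other hand, $f(z,y_j-\varepsilon_j/4)>y_j$ for $\|z\|\le\frac14$. So every path from $p_j$ to $q_j$ in $\{f\le y_j\}$ has diameter at least $\frac14$.

Suppose that $\Phi$ were an equivalence with a convex program. The images of the segments $[\Phi^{-1}(p_j),\Phi^{-1}(q_j)]$ would be such paths. Their diameters would tend to $0$ by uniform continuity, a contradiction.

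## 6 Finite Convex Objectives

The convex objective in Theorem 4.2 is continuous, but its slope may be unbounded near the boundary. We now determine when this can be avoided. Call a function $h$ on $\mathbb S$ *DC* if $y\mapsto h(y/\|y\|)$ is locally DC on $\mathbb R^n\setminus\{0\}$.

**Theorem 6.1.** *Let $(K,f)$ be a compact, topologically regular program with a unique minimizer. The following are equivalent.*

(i) *$(K,f)$ is equivalent to a convex program $(C,\varphi|_C)$, where $\varphi:\mathbb R^n\to\mathbb R$ is convex.*

(ii) *There is a homeomorphism $\theta:\mathbb S\to bd\,K$ such that $f\circ\theta$ is DC.*

*Proof.* (i)⇒(ii). Let $\Phi:C\to K$ be the equivalence. We may assume that $0\in int\,C$. Let $\gamma$ be the gauge of $C$, and put $\theta(u):=\Phi(u/\gamma(u))$. Then $f(\theta(y/\|y\|))=\varphi(y/\gamma(y))$, which is locally DC by Theorem 2.2.

(ii)⇒(i). Put $h:=f\circ\theta$. Multiply $\log(1+h(y/\|y\|))$ by a smooth function which vanishes near $0$ and equals $1$ on $\mathbb S$. Theorem 2.2 then gives convex functions $w_1,w_2:\mathbb R^n\to\mathbb R$ with

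$$\log(1+h)=w_1-w_2\quad\text{on }\mathbb S.$$

Let $L\ge1$ be a Lipschitz constant of both on $2B$. Define

$$\gamma_i(y):=\|y\|\exp\big(w_i(y/\|y\|)/L\big),\qquad\gamma_i(0):=0.$$

We claim that $\gamma_i$ is convex. By mollification and passage to the limit, we may assume that $w_i$ is smooth with $\|\nabla w_i\|\le L$ on $\mathbb S$. Along a unit-speed great circle $u(\vartheta)$,

$$(w_i\circ u)''=\langle\nabla^2w_i\,u',u'\rangle-\langle\nabla w_i,u\rangle\ge-L.$$

So $\rho:=\exp((w_i\circ u)/L)$ satisfies $\rho''+\rho\ge0$. In polar coordinates on the plane of this circle, $\gamma_i=r\rho(\vartheta)$. Its Hessian there has the eigenvalues $0$ and $(\rho''+\rho)/r$. Thus $\gamma_i$ is convex on every segment which misses the origin, and by continuity on every segment.

The set $C:=\{\gamma_2\le1\}$ is compact and convex, with $0\in int\,C$. The function $\varphi_1:=\gamma_1^L-1$ is convex on $\mathbb R^n$, and

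$$\varphi_1(u/\gamma_2(u))=h(u),\qquad u\in\mathbb S.$$

It remains to correct the optimal value. If $\varphi_1$ has a zero on $bd\,C$, this zero is unique, and we call it $a$. Otherwise put $a:=0$. In both cases $\varphi_1(a)\le0$. By compactness, there are $\varepsilon_j\in(0,1]$ such that

$$\chi_j(y):=\varepsilon_j\max\{\|y-a\|-1/j,\,0\}\le\varphi_1(y)\qquad(y\in bd\,C).$$

The function $\chi:=\sum_{j\ge1}2^{-j}\chi_j$ is finite, convex and nonnegative, and it vanishes only at $a$. Hence $\varphi:=\max\{\varphi_1,\chi\}$ is finite and convex. It has the unique minimizer $a$, with value $0$, and it equals $\varphi_1$ on $bd\,C$. Apply Corollaries 3.4 and 4.3 to the boundary map $u/\gamma_2(u)\mapsto\theta(u)$. □

**Corollary 6.2.** *In Theorem 6.1, statement (i) holds if $K$ is convex and $f$ is locally DC near $K$. In particular, it holds if $K$ is convex and $f$ is $C^{1,1}$ near $K$.*

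*Proof.* Translate so that $0\in int\,K$, and let $\gamma$ be the gauge of $K$. Take $\theta(u)=u/\gamma(u)$ and use Theorem 2.2. □

To show that $C^{1,1}$ is sharp, we need an obstruction which survives homeomorphisms. The *depth* of a continuous function $w$ on a nonempty bounded open set $U$ is

$$\min_{cl\,U\setminus U}w-\min_{cl\,U}w.$$

The next proof uses the sliding paraboloid argument of elliptic theory; see [26].

**Lemma 6.3.** *Let $V\subseteq\mathbb R^\nu$ be an open ball, and let $w=w_1-w_2$ with $w_1,w_2$ convex near $cl\,V$. If $w$ has depths $\eta_j$ on disjoint open sets $U_j\subseteq V$, then $\sum_j\eta_j^{\nu/2}<\infty$.*

*Proof.* We bound every finite partial sum in terms of $V$ and a Lipschitz constant of $w_1$ near $cl\,V$. Depths are continuous under uniform convergence. So, by mollification, we may assume that $w_1$ and $w_2$ are smooth.

Let $x_j$ minimize $w$ on $cl\,U_j$. If $\|z-x_j\|^2<2\eta_j$, then $w+\frac12\|\cdot-z\|^2$ attains its minimum over $cl\,U_j$ at some $x\in U_j$. At this point,

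$$z=x+\nabla w(x),\qquad0\preceq \mathrm{Id}+\nabla^2w(x)\preceq \mathrm{Id}+\nabla^2w_1(x).$$

Let $\omega_\nu$ be the volume of the unit ball of $\mathbb R^\nu$. The area formula gives

$$\omega_\nu(2\eta_j)^{\nu/2}\le\int_{U_j}\det(\mathrm{Id}+\nabla^2w_1).$$

The map $x\mapsto x+\nabla w_1(x)$ is injective. So the sum of these integrals is at most the volume of the image of $V$, which is bounded as required. □

**Example 6.1.** For every $n\ge2$, we construct a strictly star-shaped program on $B$ with one KKT point for which statement (i) of Theorem 6.1 fails. Its objective is $C^{1,\alpha}$ for every $\alpha<1$.

Let $\nu=n-1$, and identify an open hemisphere with $\mathbb R^\nu$ by central projection. Fix a smooth function $b\ge0$ with compact support in $(0,1)^\nu$ and $\max b=1$. For $k\ge1$, put $m_k:=2^{k^2}$. Divide the cube $(2^{-k},2^{1-k})^\nu$ into $m_k^\nu$ cubes of side $r_k:=2^{-k}/m_k$. On each small cube $z_0+(0,r_k)^\nu$, set

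$$h(z):=2-m_k^{-2}\,b\big((z-z_0)/r_k\big).$$

Set $h:=2$ on the rest of $\mathbb S$. The $k$th group of bumps has $C^{1,\alpha}$ norm

$$O(m_k^{-2}r_k^{-1-\alpha})=O(4^km_k^{\alpha-1}),$$

which is summable in $k$ for every $\alpha<1$. Therefore $f(x):=\|x\|^2h(x/\|x\|)$, with $f(0):=0$, is $C^{1,\alpha}$ on bounded sets for every $\alpha<1$.

Take $g_1(x)=\|x\|^2-1$. The program is strictly star-shaped. Since $\langle\nabla f(x),x\rangle=2f(x)>0$ for $x\neq0$, the origin is its only KKT point. By Theorem 5.1, it is equivalent to a convex program.

Suppose that $h\circ\theta$ were DC for some homeomorphism $\theta$ of $\mathbb S$. The preimages of the small cubes under $\theta$ are disjoint open sets which converge to a single point. Use central projection at that point as a chart. All but finitely many of these sets lie in a ball to which Lemma 6.3 applies. Their depths are unchanged by $\theta$. So the $k$th group contributes

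$$m_k^\nu\,(m_k^{-2})^{\nu/2}=1$$

to the sum in Lemma 6.3, and the sum diverges. This contradiction shows that no equivalent convex program has an objective which extends to a finite convex function on $\mathbb R^n$.

## 7 Conclusions

For continuous programs with compact sublevel sets and a unique minimizer, equivalence to a convex program is characterized by (T1)–(T3). Under (H) and CCQ, these conditions follow from the uniqueness of the KKT point. In this setting, the sufficiency of the KKT conditions is always accompanied by exact hidden convexity. When the feasible set is a manifold, strictly star-shaped programs and convex programs with a unique minimizer are the same up to a change of variables.

The results assert existence and give no algorithm for finding the change of variables. They do not cover every problem of [15], whose hypotheses concern a single point and allow discontinuous objectives. Two questions are left open. The first is whether (T3) can be replaced by the existence of such a collar near each nonoptimal boundary point separately. The second is which additional conditions allow the equivalence in Theorem 4.4 to be chosen so that it extends over the solution set.

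## References

[1] N. Boumal, C. Criscitiello and Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] B.D. Craven, Invex functions and constrained local minima, *Bull. Austral. Math. Soc.* 24 (1981) 357–366.

[4] J. Dutta and C.S. Lalitha, Optimality conditions in convex optimization revisited, *Optim. Lett.* 7 (2013) 221–229.

[5] R.D. Edwards and R.C. Kirby, Deformations of spaces of imbeddings, *Ann. of Math.* 93 (1971) 63–88.

[6] G.M. Ewing, Sufficient conditions for global minima of suitably convex functionals from variational and control theory, *SIAM Rev.* 19 (1977) 202–220.

[7] I. Fatkhullin, N. He and Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.

[8] M.H. Freedman, The topology of four-dimensional manifolds, *J. Differential Geom.* 17 (1982) 357–453.

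[9] L. Grüne, E.D. Sontag and F.R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain — if you twist your eyes, *Systems Control Lett.* 38 (1999) 127–134.

[10] M.A. Hanson, On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* 80 (1981) 545–550.

[11] P. Hartman, On functions representable as a difference of convex functions, *Pacific J. Math.* 9 (1959) 707–713.

[12] R. Horst, On the convexification of nonlinear programming problems: An applications-oriented survey, *European J. Oper. Res.* 15 (1984) 382–392.

[13] V. Jeyakumar and D.T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.* 101 (1999) 599–621.

[14] H.Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.

[15] A. Kabgani and M. Soleimani-damaneh, Constraint qualifications and optimality conditions in nonsmooth locally star-shaped optimization using convexificators, *Pac. J. Optim.* 15 (2019) 399–413.

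[16] R.C. Kirby and L.C. Siebenmann, *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*, Princeton University Press, Princeton, 1977.

[17] M.D. Kvalheim and E.D. Sontag, Global linearization of asymptotically stable systems without hyperbolicity, *Systems Control Lett.* (2025).

[18] J.B. Lasserre, On representations of the feasible set in convex optimization, *Optim. Lett.* 4 (2010) 1–5.

[19] D.H. Martin, The essence of invexity, *J. Optim. Theory Appl.* 47 (1985) 65–76.

[20] J.E. Martínez-Legaz, Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints, *Optim. Lett.* 9 (2015) 1017–1023.

[21] J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*, American Mathematical Society, Providence, 2007.

[22] M. Morse, Topologically non-degenerate functions on a compact $n$-manifold $M$, *J. Analyse Math.* 7 (1959) 189–208.

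[23] M.H.A. Newman, The engulfing theorem for topological manifolds, *Ann. of Math.* 84 (1966) 555–571.

[24] J. Rauch and B.A. Taylor, The Dirichlet problem for the multidimensional Monge–Ampère equation, *Rocky Mountain J. Math.* 7 (1977) 345–364.

[25] R.T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canad. J. Math.* 32 (1980) 257–280.

[26] O. Savin, Small perturbation solutions for elliptic equations, *Comm. Partial Differential Equations* 32 (2007) 557–578.

[27] L.C. Siebenmann, Deformation of homeomorphisms on stratified sets, *Comment. Math. Helv.* 47 (1972) 123–163.
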